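# When Does LTE-U Hurt Customers? An Exact Boundary and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** LTE-U lets a licensed incumbent occupy a fraction $\beta$ of an unlicensed band for a fraction $\alpha$ of the time. Wang and Berry modeled the resulting price competition and concluded that, when LTE and WiFi have equal spectral efficiency, LTE-U lowers customer surplus both in a monopoly and against multiple WiFi entrants. We determine how far these conclusions hold in their model, with concave demand and convex congestion. Against multiple entrants, LTE-U is unable to raise customer surplus in any market if and only if $\alpha\beta\ge(1-\alpha)(1-\beta^2)$. The supremum over these markets of the factor by which it cuts the delivered price is $\sqrt{(1-\beta)/\alpha}$, up to an additive error of at most 4. In a monopoly, every $\alpha,\beta\in(0,1)$ admits a market where LTE-U raises both customer surplus and social welfare. The customer mass served by a monopolist grows by a factor of at most $6/5$, and this is tight. When congestion is a polynomial with nonnegative coefficients, LTE-U never raises customer surplus in either scenario.

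## I. Introduction

A cellular service provider (SP) can add capacity by combining its licensed spectrum with an unlicensed band. LTE-U does this on a duty cycle: for part of each period the SP takes over part of the band, and WiFi is confined to the remainder. A regulator setting these two fractions needs to know what they do to the price and quality that customers receive.

Wang and Berry [1] studied this question with a model of price competition under congestion. They assume a concave inverse demand and a convex congestion cost. For equal spectral efficiency, they state that LTE-U lowers customer surplus and social welfare in a monopoly [1, Thm. 3.2]. Against multiple entrants, they state that it raises the incumbent's price, lowers the total mass served and lowers customer surplus [1, Thms. 4.1, 4.2]. Their explanation is that duty cycling reduces the total equivalent bandwidth. We show that these statements are false in the stated generality, and we find the limits within which they can be recovered. We assume equal spectral efficiency throughout.

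Let $\alpha$ be the duty cycle and $\beta$ the fraction of the band that LTE-U uses. In a monopoly, we give a counterexample for every $\alpha,\beta\in(0,1)$. We also prove that the mass served grows by a factor of at most $6/5$, which is attained at a 50% duty cycle. With multiple entrants, we show that LTE-U never raises customer surplus, in any market, exactly when
$$\alpha\beta\ge(1-\alpha)(1-\beta^2). \tag{1}$$
For every other pair there is a counterexample with linear demand. In both scenarios, no increase in customer surplus is possible if congestion is a polynomial with nonnegative coefficients. This includes the linear case used in the numerical results of [1].

We then ask how large the reversal can be with multiple entrants. LTE-U can cut the delivered price by a factor of $\sqrt{(1-\beta)/\alpha}-1$, and never by more than $\sqrt{(1-\beta)/\alpha}+4$. So the claim that the delivered price rises does not hold even up to a constant factor independent of the duty cycle.

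Among related papers, Nguyen et al. [2] introduced the underlying market and showed that adding unlicensed spectrum can reduce welfare. Bundled service is studied in [3] and intermittently available spectrum in [4]. With multiple entrants, LTE-U is an instance of a dominant firm raising the costs of a competitive fringe, as studied by Salop and Scheffman [5], [6]. The observation that the price effect depends on the elasticity of residual demand comes from that literature. Here a single congestion function and the pair $(\alpha,\beta)$ determine the cost changes on both sides, which makes an exact boundary possible. Worst-case bounds on the size of a market paradox appear for Cournot games in [7]. Our comparison of equilibria starts from the standard argument of monotone comparative statics [8]. We know of no earlier counterexample to the above statements of [1], and no earlier bound on the size of these effects.

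Section II gives the model, and Section III treats the monopoly. Section IV establishes the boundary (1), and Section V bounds the price reduction. Section VI lists examples and Section VII concludes. All proofs are in the appendices.

## II. System Model

We use the model of [1]. The incumbent has licensed bandwidth $B>0$, the unlicensed band has bandwidth $W>0$, and $\alpha,\beta\in(0,1)$. A band carrying $t$ customers per unit bandwidth has congestion cost $g(t)$, where $g:[0,\infty)\to[0,\infty)$ is convex and $g(0)=0$.

The inverse demand $P:[0,A]\to[0,\infty)$ is continuous, concave and nonincreasing, with $P(0)>0$. The demand curve is
$$\Gamma=\{(q,P(q)):0\le q\le A\}\cup\{(A,p):0\le p\le P(A)\}.$$
A constant $P$ gives the homogeneous demand of [1, Thm. 4.3]. We assume $g(A/W)>0$, which is automatic if $g$ is strictly increasing.

A *market* is a tuple $(P,g,B,W)$. It is *regular* if $g$ is smooth and strictly increasing and $P$ is smooth and strictly decreasing with $P(A)=0$. Our upper bounds hold for all markets, and our counterexamples can be taken regular.

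Rescaling masses and bandwidths together, or $P$ and $g$ together, changes none of our comparisons. We therefore set $W=1$, except when we normalize demand to $P(q)=1-q$. Subscript 0 denotes the market without LTE-U and subscript 1 the market with it. If the incumbent's service carries mass $x$ and WiFi carries mass $w$, their average congestion costs are
$$f_0(x)=g\Big(\frac xB\Big),\qquad f_1(x)=\alpha g\Big(\frac{x}{B+\beta}\Big)+(1-\alpha)g\Big(\frac xB\Big),$$
$$h_0(w)=g(w),\qquad h_1(w)=\alpha g\Big(\frac{w}{1-\beta}\Big)+(1-\alpha)g(w).$$

The *delivered price* of a service is its announced price plus its congestion cost. In a Wardrop equilibrium, all services in use have the same delivered price $p$, no service is cheaper, and $(q,p)\in\Gamma$ for $q=x+w$. Customer surplus is
$$CS=\int_0^qP(y)\,dy-pq,$$
which is nondecreasing as $(q,p)$ moves down $\Gamma$. Social welfare is $CS$ plus revenue.

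Let $C_i(x)=xf_i(x)$. We consider two scenarios.

*Monopoly.* The incumbent sells both services. It chooses $x,w\ge0$ with $x+w\le A$ to maximize
$$(x+w)P(x+w)-C_i(x)-wh_i(w). \tag{2}$$

*Multiple entrants.* At least two entrants sell WiFi service, so its announced price is zero in equilibrium [1, Lemma 4.1], [2, Lemma 1]. At delivered price $p>0$, WiFi carries $w_i(p)=h_i^{-1}(p)$. As in [1], equilibria are the solutions of the incumbent's problem
$$R_i=\max\{px-C_i(x):\ (q,p)\in\Gamma,\ p>0,\ x=q-w_i(p)\ge0\}. \tag{3}$$
We write $(q_i,p_i,x_i)$ for any solution. We have $R_i>0$, since a small $x>0$ earns positive revenue.

Primes denote right derivatives. The marginal congestion cost is
$$m(t)=(tg(t))'=g(t)+tg'(t),$$
so that
$$C_0'(x)=m\Big(\frac xB\Big),\qquad C_1'(x)=\alpha m\Big(\frac x{B+\beta}\Big)+(1-\alpha)m\Big(\frac xB\Big).$$
Since $g$ is convex, $m(t)/t$ is nondecreasing. We also set
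$$\Delta(p)=w_0(p)-w_1(p),\qquad \kappa=\frac{\alpha}{1-\beta}.$$
Thus $\Delta(p)$ is the mass that LTE-U displaces from WiFi at price $p$.

**Lemma 2.1.** *With multiple entrants, the following hold.*

*(a) If $(q,p)\in\Gamma$, $p>0$ and $0\le y\le q-w_i(p)$, then $R_i\ge py-C_i(y)$.*

*(b) $C_1'(x)\le p_1x/x_1$ for $0\le x<x_1$.*

*(c) $\alpha\beta\,w_0(p)\le\Delta(p)\le\beta\,w_0(p)$ for $p>0$.*

The next lemma lets us work with piecewise linear examples.

**Lemma 2.2.** *Fix $B,W,\alpha,\beta$. Let $g_n\to g$ uniformly on bounded sets, and let $\Gamma_n\to\Gamma$ in Hausdorff distance. In both scenarios, every limit point of a sequence of equilibria is an equilibrium of the limit market. Revenue and customer surplus converge along the same subsequence.*

Appendix A proves both lemmas and describes the approximations we use.

## III. Monopoly Scenario

A monopolist cannot increase its revenue with LTE-U [1, Thm. 3.1]. Its customers, however, can gain.

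**Theorem 3.1.** *For every $\alpha,\beta\in(0,1)$, there is a regular monopoly market with $P(q)=1-q$ in which LTE-U strictly increases both customer surplus and social welfare.*

The construction is given in Appendix B. The proof of [1, Thm. 3.2] replaces the average congestion by its lower bound in terms of equivalent bandwidth. That is valid for comparing revenues, but the mass served depends on marginal cost. Duty cycling spreads a sharp rise in marginal cost over a range of loads, so it can raise total cost while lowering marginal cost.

The resulting expansion has an exact limit.

**Theorem 3.2.** *Let $\omega=\alpha(1-\alpha)$. In every monopoly market, the total masses served satisfy*
$$\frac{q_1}{q_0}\le\frac{2-2\omega}{2-3\omega}\le\frac65 .$$
*For each $\alpha$, the first bound is attained in a market with $\beta=(1-\alpha)/(1+\alpha)$. It is approached by regular markets with $P(q)=1-q$.*

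See Appendix C for the proof. In the extremal market, each service fills the larger of its two bandwidths and is overloaded for the rest of the cycle. For $P(q)=1-q$ we have $CS=q^2/2$. With linear demand, the supremum of $CS_1/CS_0$ over monopoly markets and over $\alpha,\beta$ is therefore exactly $36/25$.

## IV. Competition with Fixed $\alpha$ and $\beta$

### A. General convex congestion

We now turn to one incumbent and multiple entrants.

**Theorem 4.1.** *Consider one incumbent and multiple entrants.*

1. *If (1) holds, then $q_1\le q_0$, $p_1\ge p_0$ and $CS_1\le CS_0$ in every market and for every choice of equilibria.*
2. *If (1) fails, there is a regular market with $P(q)=1-q$ in which $q_1>q_0$, $p_1<p_0$ and $CS_1>CS_0$ for every choice of equilibria.*

Appendix D contains the proof. LTE-U can help customers in two ways. First, it can make WiFi traffic more responsive to price, which encourages the incumbent to cut its own price. This is impossible when $\alpha+\beta\ge1$. Second, the incumbent can add more customers than WiFi loses. At a fixed marginal cost, an incumbent with load $t$ adds at most $\beta t$ customers. Condition (1), which implies $\alpha+\beta\ge1$, forces WiFi to lose more than this for every convex $g$.

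At $\alpha=1/2$, condition (1) reads $\beta\ge(\sqrt5-1)/2\approx0.618$. Under the 50% duty cycle limit mentioned in [1], a counterexample therefore exists whenever LTE-U uses less than 61.8% of the band.

### B. Polynomial congestion

The comparison in [1] can also be recovered, as a weak inequality, by restricting $g$.

**Theorem 4.2.** *Suppose $g(t)=\sum_{k\ge1}a_kt^k$ for all $t\ge0$, with every $a_k\ge0$. Then $q_1\le q_0$ and $CS_1\le CS_0$ for all $\alpha,\beta\in(0,1)$, both in a monopoly and with multiple entrants.*

This is proved in Appendix E. It covers linear congestion, polynomials with nonnegative coefficients and $e^t-1$. In our counterexamples, by contrast, the slope of $g$ rises quickly near a threshold load and then levels off.

## V. Impact of $\alpha$ and $\beta$

We next measure how much customers can gain with multiple entrants. Let
$$\Phi(\alpha,\beta)=\sup\frac{p_0}{p_1},$$
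where the supremum is over all markets and equilibria. A constant $P$ with large $A$ gives $p_0=p_1$, so $\Phi\ge1$. By Theorem 4.1, $\Phi=1$ exactly when (1) holds.

**Theorem 5.1.** *With one incumbent and multiple entrants, for all $\alpha,\beta\in(0,1)$,*
$$\sqrt{\frac{1-\beta}{\alpha}}-1\ \le\ \Phi(\alpha,\beta)\ \le\ \sqrt{\frac{1-\beta}{\alpha}}+4 .$$
*Moreover, suppose $r=\sqrt\kappa+\kappa<1$. Then there is a market with $P\equiv1$ on $[0,A]$ in which LTE-U*

1. *lowers both the delivered price and the incumbent's announced price from $1$ to $r$;*
2. *raises the incumbent's revenue from $1$ to $(1+\sqrt\kappa)^2$;*
3. *raises customer surplus from $0$ to $(1-r)A$.*

*Regular markets approximate these values arbitrarily well.*

Appendix F gives the proof. The example depends on $\alpha$ and $\beta$. Without LTE-U, the incumbent leaves almost everyone on WiFi, keeps that band congested and sells to a few customers at a high price. With LTE-U, WiFi stays congested during the ON phase even after more customers have left it. Serving those customers at a low price becomes the more profitable strategy.

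No allocation in this market has welfare above $A$. As $\kappa\to0$, LTE-U thus takes customers from zero surplus to almost all of the available welfare, and the incumbent strictly prefers to adopt it.

## VI. Numerical Results

Condition (1) can be written as $\alpha\ge\alpha^*(\beta)=(1-\beta^2)/(1+\beta-\beta^2)$. Table I evaluates this threshold.

*Table I. Smallest duty cycle at which LTE-U cannot help customers against multiple entrants.*

| $\beta$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\alpha^*(\beta)$ | 0.908 | 0.789 | 0.600 | 0.368 | 0.174 |

Table II gives exact equilibria for the example of Theorem 5.1. Here $B=2$, $W=1$, $P\equiv1$ and $g(t)=(t-A+2)_+$. Without LTE-U, every row has $p_0=x_0=R_0=1$ and $CS_0=0$.

*Table II. Equilibria with LTE-U.*

| $\alpha=\beta$ | $A$ | $p_1$ | $x_1$ | $R_1$ | $CS_1$ |
|---|---|---|---|---|---|
| 1/5 | 22 | 3/4 | 3 | 9/4 | 11/2 |
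| 1/10 | 62 | 4/9 | 4 | 16/9 | 310/9 |
| 1/101 | 2022 | 0.11 | 11 | 1.21 | 1799.58 |

For the monopoly, take $\alpha=1/2$, $\beta=1/3$, $B=2$, $W=3$, $g(t)=(t-1)_+$ and $P\equiv1$ with $A$ large. LTE-U raises the mass served from 5 to 6.

## VII. Conclusion

A loss of equivalent bandwidth does not determine how LTE-U affects customers. With multiple entrants and equal spectral efficiency, a gain for customers is ruled out in every market exactly when (1) holds. For small duty cycles, the delivered price can fall by a factor of order $\sqrt{(1-\beta)/\alpha}$ and no more. In a monopoly, the mass served can grow by up to one fifth.

We have not determined the exact value of $\Phi$ when (1) fails. The corresponding questions for a single entrant, whose price is not competed down to zero, are also left open.

## References

[1] X. Wang and R. A. Berry, "Price competition with LTE-U and WiFi," arXiv:2001.01388, 2020.

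[2] T. Nguyen, H. Zhou, R. A. Berry, M. L. Honig, and R. Vohra, "The cost of free spectrum," *Operations Research*, vol. 64, pp. 1217–1229, 2016; arXiv:1507.07888.

[3] X. Wang and R. A. Berry, "The impact of bundling licensed and unlicensed wireless service," arXiv:1801.01989, 2018.

[4] R. Berry, M. Honig, T. Nguyen, V. Subramanian, and R. Vohra, "The value of sharing intermittent spectrum," arXiv:1704.06828, 2017.

[5] S. C. Salop and D. T. Scheffman, "Raising rivals' costs," *American Economic Review*, vol. 73, pp. 267–271, 1983.

[6] S. C. Salop and D. T. Scheffman, "Cost-raising strategies," *Journal of Industrial Economics*, vol. 36, pp. 19–34, 1987.

[7] T. Harks and P. von Falkenhausen, "Robust quantitative comparative statics for a multimarket paradox," arXiv:1307.5617, 2013.

[8] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, pp. 157–180, 1994.

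## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* (a) Move up $\Gamma$ from $(q,p)$. The price does not fall, and $q-w_i(p)$ decreases continuously to a negative value. So the incumbent can serve $y$ at a delivered price of at least $p$.

(b) By (a), $C_1(x_1)-C_1(y)\le p_1(x_1-y)$ for $0\le y<x_1$. Convexity gives $C_1'(y)\le p_1$. Since $C_1'(x)/x$ is nondecreasing, $C_1'(x)\le p_1x/y$ for $x<y<x_1$. Let $y\uparrow x_1$.

(c) The map $b\mapsto g(w/b)$ is convex and nonincreasing. Hence
$$g\Big(\frac w{1-\alpha\beta}\Big)\le h_1(w)\le g\Big(\frac w{1-\beta}\Big).$$
Inverting gives the claim. ∎

*Lemma 2.2.* This is the usual maximum theorem argument. In the monopoly, the objective $pq-C_i(x)-wh_i(w)$ converges uniformly on bounded sets, and the compact feasible sets converge.

With entrants, write the objective on $\Gamma$ as $px-C_i(x)$ with $x=(q-w_i(p))_+$. Since $h_i$ is strictly increasing where it is positive, this converges uniformly on compact subsets of $\{p>0\}$. The objective is at most $pq$ and the limiting maximum is positive, so maximizers stay away from $p=0$.

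In both cases, limit points of maximizers are therefore maximizers, and the maxima converge. Customer surplus is the area below $\Gamma$ and above the price, so it converges too. ∎

*Approximations.* By Lemma 2.2, strict comparisons that hold for all equilibria survive the following changes when $n$ is large.

- Replace $g$ by $t/n+\int g((t-s)_+)\varphi_n(s)\,ds$, where $\varphi_n$ is a smooth probability density supported in $[0,1/n]$. The result is smooth, convex, strictly increasing and zero at $0$.
- Replace $P\equiv1$ by $1-(q/A)^n$.
- Replace $P\equiv\lambda$ by $\lambda(1-q/n)$. Suppose $A$ is so large that every outcome with $q\ge A$ and $p\le\lambda$ has negative revenue. Then this line can be extended to $[0,n]$ without changing the equilibria, and rescaled to $P(q)=1-q$.

## Appendix B: Proof of Theorem 3.1

Choose $e\in(0,\beta)$ with $\alpha(1+2e/(1-\beta))<1$, and let $K=e/3$. For large $B\ge1$, put
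$$S=B+1,\qquad g(t)=K(t-1)_+,\qquad P(q)=2+K-q/S.$$
Then $m(t)=0$ for $t<1$ and $m(t)=K(2t-1)$ for $t\ge1$. Marginal revenue is strictly decreasing and equals $K$ at $q=S$. So without LTE-U the monopolist serves $q_0=S$ at zero congestion.

With LTE-U, suppose $x+w<S+e$. Then $x<B+\beta$ or $w<1-\beta+e$. The marginal cost of the corresponding service is at most
$$K(1-\alpha)\Big(1+\frac{2\beta}B\Big)\quad\text{or}\quad K\alpha\Big(1+\frac{2e}{1-\beta}\Big).$$
Marginal revenue exceeds $K-2e/S$, which is larger than both when $B$ is large. Such a point is not optimal, so $q_1\ge S+e$. Since $CS=q^2/(2S)$, customer surplus rises by at least $e$.

The choice $x=B+\beta$, $w=1-\beta$ serves mass $S$ at total congestion cost $(1-\alpha)K\beta(1+\beta/B)\le2K$. So revenue falls by at most $2K<e$, and social welfare rises. Smoothing $g$ as in Appendix A and rescaling completes the proof. ∎

## Appendix C: Proof of Theorem 3.2

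*Upper bound.* Assume $q_1>q_0$. Let $S=B+1$, $t=q_0/S$, $\sigma=g'(t)$ and $\lambda=m(t)$. Without LTE-U, convexity shows that the least total congestion cost of serving $q$ is $qg(q/S)$. So the right derivative of $qP(q)$ at $q_0$ is at most $\lambda$.

The function $qP(q)$ is concave, so its left derivative at $q_1$ is also at most $\lambda$. Optimality with LTE-U then gives:
$$\text{each service in use has left marginal cost at most }\lambda. \tag{4}$$
That left derivative is also nonnegative, by optimality. If $\lambda=0$, then $qP(q)$ would be a positive constant on $[q_0,q_1]$, contradicting the concavity of $P$. Hence $\lambda>0$ and $\sigma>0$.

Choose the unit of mass so that $t=1$ and $q_0=S$. Let $m_-$ be the left limit of $m$. The tangent to $g$ at $1$ gives
$$m_-(\tau)\ge\lambda+2\sigma(\tau-1)\quad(\tau>1),\qquad m_-(\tau)\ge g(\tau)\ge\lambda-\sigma(2-\tau)\quad(\tau>0).$$

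Consider a service with mass $y$. Suppose it has bandwidth $L$ for a fraction $\pi$ of the time and bandwidth $H>L$ otherwise. By (4) and the first inequality, $y\le H$. If $y>L$, then (4) and both inequalities give
$$2\pi(y/L-1)\le(1-\pi)(2-y/H).$$
Multiply by $L$ and use $L(2-y/H)\le L+H-y$. This yields
$$\frac{1+\pi}{1-\pi}(y-L)\le H, \tag{5}$$
which also holds trivially when $y\le L$.

Apply (5) to $(y,L,H,\pi)=(x,B,B+\beta,1-\alpha)$ and to $(w,1-\beta,1,\alpha)$. Put
$$e=q_1-S,\qquad y_1=B+\beta-x\ge0,\qquad y_2=1-w\ge0.$$
Then $x-B=e+y_2$ and $w-(1-\beta)=e+y_1$. Adding the two inequalities gives
$$\frac{2-\alpha}{\alpha}(e+y_2)+\frac{1+\alpha}{1-\alpha}(e+y_1)\le q_1+y_1+y_2 .$$
Both coefficients exceed 1, and their sum is $2/\omega-2$. So $(2/\omega-2)(q_1-q_0)\le q_1$, which is the first bound. The second follows from $\omega\le1/4$.

*Tightness.* Take $g(t)=(t-1)_+$ and $P\equiv1$ with $A$ large. Set $\beta=(1-\alpha)/(1+\alpha)$ and $B=2(1-\alpha)\beta/\alpha$. Without LTE-U, $q_0=S$. With LTE-U, the left marginal costs at $x=B+\beta$ and $w=1$ are
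$$(1-\alpha)\Big(1+\frac{2\beta}B\Big)=1,\qquad \alpha\Big(\frac2{1-\beta}-1\Big)=1 .$$
Each marginal cost is below 1 at smaller masses and above 1 at larger ones. So this point is the unique optimum. It has $y_1=y_2=0$ and equality in both instances of (5), so it attains the bound. Appendix A supplies the regular approximations with linear demand. ∎

## Appendix D: Proof of Theorem 4.1

We first isolate two sufficient conditions.

**Lemma D.1.** *Suppose that*

*(i) $\Delta$ is nondecreasing, and*

*(ii) whenever $y,z,\lambda>0$ satisfy $C_1'(y+z)\le\lambda\le C_0'(y)$, we have $z<\Delta(\lambda)$.*

*Then $q_1\le q_0$ and $p_1\ge p_0$ for every choice of equilibria.*

*Proof.* Otherwise $q_1\ge q_0$ and $p_1\le p_0$, with at least one inequality strict. Let $z=\Delta(p_1)>0$ and $\bar y=x_1-z=q_1-w_0(p_1)$. Then $\bar y>x_0$. Optimality without LTE-U gives
$$p_0x_0-C_0(x_0)\ge p_1\bar y-C_0(\bar y). \tag{6}$$
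By (i), $x_0+z\le q_0-w_1(p_0)$. So Lemma 2.1(a) gives
$$p_1(\bar y+z)-C_1(\bar y+z)\ge p_0(x_0+z)-C_1(x_0+z).$$
Adding these,
$$\int_{x_0}^{\bar y}\big[C_1'(y+z)-C_0'(y)\big]\,dy+(p_0-p_1)z\le0. \tag{7}$$

Take $y\in(x_0,\bar y)$ with $C_0'(y)>0$, and suppose $C_1'(y+z)\le C_0'(y)$. By Lemma 2.1(b), condition (ii) applies with $\lambda=\min\{C_0'(y),p_1\}$. It gives $z<\Delta(\lambda)\le\Delta(p_1)=z$, which is impossible.

So the integrand in (7) is positive where $C_0'(y)>0$, and it is nonnegative elsewhere. Then (7) forces $p_0=p_1$ and $C_0(\bar y)=C_0(x_0)$. This contradicts (6), because $\bar y>x_0$. ∎

*Part 1.* Assume (1). If $\alpha<1-\beta$, then $(1-\alpha)(1-\beta^2)>\beta(1-\beta)>\alpha\beta$, contrary to (1). Hence $\kappa\ge1$.

Let $p>0$ and $w=w_1(p)$. Lemma 2.1(c) gives $w/(1-\beta)\ge w_0(p)$, so
$$h_1'(w)\ge\kappa\,g'\Big(\frac w{1-\beta}\Big)\ge g'(w_0(p)).$$
Thus $w_1'(p)\le w_0'(p)$. Both functions are concave on $(0,\infty)$ and hence locally Lipschitz, so (i) follows.

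For (ii), choose $t>0$ with $m_-(t)\le\lambda\le m(t)$. Then $\lambda=g(t)+\sigma t$ for a subgradient $\sigma>0$ of $g$ at $t$. Since $m(\tau)/\tau$ is nondecreasing, $m<\lambda$ below $t$ and $m>\lambda$ above $t$. The hypothesis of (ii) therefore gives $y\ge Bt$ and $y+z\le(B+\beta)t$. Hence $z\le\beta t$.

It remains to show $\Delta(\lambda)>\beta t$. Let $u=w_0(\lambda)$, so that $u>t$. The tangent at $t$ gives
$$g(u-\beta t)\ge g(t)+\sigma(u-t-\beta t)>\lambda-(1+\beta)\sigma t .$$
Also $u=\beta t+(1-\beta)\frac{u-\beta t}{1-\beta}$, so convexity gives
$$g\Big(\frac{u-\beta t}{1-\beta}\Big)\ge\frac{\lambda-\beta g(t)}{1-\beta}=\lambda+\frac{\beta\sigma t}{1-\beta}.$$
Averaging the two bounds and using (1),
$$h_1(u-\beta t)>\lambda+\sigma t\Big[\frac{\alpha\beta}{1-\beta}-(1-\alpha)(1+\beta)\Big]\ge\lambda .$$
So $w_1(\lambda)<u-\beta t$, which proves (ii). Lemma D.1 now gives Part 1.

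*Part 2.* Assume (1) fails. For small $\eta>0$, let $g$ be continuous and piecewise linear with $g(0)=0$ and slopes
$$1\ \text{ on }[0,1],\qquad 1+\eta\ \text{ on }[1,1+\eta^2],\qquad 1/\eta\ \text{ on }[1+\eta^2,\infty).$$
Let $B=\beta/\eta^2$ and $P\equiv\lambda=2+\eta$, with $A$ large. The incumbent then maximizes the strictly concave function $\lambda x-C_i(x)$.

Since $m_-(1)=2<\lambda=m(1)$, we have $x_0=B$. For $x<B+\beta$ and small $\eta$,
$$C_1'(x)\le2\alpha+(1-\alpha)\big[2+\eta+2\eta^2(1+\eta)\big]<\lambda .$$
Hence $x_1\ge B+\beta$.

Next, $u=w_0(\lambda)=1+\eta+O(\eta^2)$. As $\eta\to0$,
$$g(u-\beta)\to1-\beta,\qquad g\Big(\frac{u-\beta}{1-\beta}\Big)=\lambda+\frac{\beta(u-1)}{(1-\beta)\eta}\to2+\frac\beta{1-\beta}.$$
Therefore
$$h_1(u-\beta)-\lambda\to\frac{\alpha\beta}{1-\beta}-(1-\alpha)(1+\beta)<0 .$$
For small $\eta$ we get $w_1(\lambda)>u-\beta$, and so $q_1>B+u=q_0$.

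Fix such an $\eta$. By Appendix A, $q_1>q_0$ also holds in a regular market with $P(q)=1-q$. In that market it implies $p_1<p_0$ and $CS_1>CS_0$. ∎

## Appendix E: Proof of Theorem 4.2

Here $m$ is smooth, convex and strictly increasing, so $b\mapsto m(x/b)$ is convex. By Jensen's inequality,
$$C_1'(x)\ge m\Big(\frac{x}{B+\alpha\beta}\Big),\qquad (wh_1(w))'\ge m\Big(\frac{w}{1-\alpha\beta}\Big). \tag{8}$$

In a monopoly, suppose $q_1>q_0$ and let $t=q_0/(B+1)$. Then (4) and (8) give $x\le(B+\alpha\beta)t$ and $w\le(1-\alpha\beta)t$. So $q_1\le q_0$, a contradiction.

With entrants, we check the conditions of Lemma D.1. For (ii), let $t=m^{-1}(\lambda)$, so that $t<w_0(\lambda)$. The hypothesis and (8) give $y\ge Bt$ and $y+z\le(B+\alpha\beta)t$. By Lemma 2.1(c),
$$z\le\alpha\beta t<\alpha\beta\,w_0(\lambda)\le\Delta(\lambda).$$

For (i), define $\psi$ by $\psi(g(t))=tg'(t)$. Then
$$\psi'(g(t))=\frac{\sum_k k^2a_kt^k}{\sum_k ka_kt^k}.$$
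The derivative of this ratio in $\log t$ is the variance of $k$ under weights proportional to $ka_kt^k$. It is nonnegative, so $\psi$ is convex. With $w=w_1(p)$ and $u=w_0(p)\ge w$,
$$wh_1'(w)=\alpha\psi\Big(g\Big(\frac w{1-\beta}\Big)\Big)+(1-\alpha)\psi(g(w))\ge\psi(p)=ug'(u).$$
Hence $h_1'(w)\ge g'(u)$, and so $\Delta'(p)\ge0$. ∎

## Appendix F: Proof of Theorem 5.1

### A. The example and the lower bound

Since $1/r=1/\sqrt\kappa-1/(1+\sqrt\kappa)$, it suffices to show $\Phi\ge1/r$. If $r\ge1$, this follows from $\Phi\ge1$.

Let $r<1$. Put
$$\tau=\frac{2}{\beta\sqrt\kappa},\qquad g(t)=(t-\tau)_+,\qquad A=\tau+2,\qquad B=2,\qquad P\equiv1 .$$
Since $B\tau\ge A$, the incumbent's customers experience no congestion. So an optimum has $q=A$, and the incumbent's announced price equals the delivered price.

Without LTE-U, $w_0(p)=\tau+p$. Revenue is $p(2-p)$, so $p_0=R_0=1$.

With LTE-U, $h_1(w)=\max\{0,\ \kappa w-\alpha\tau,\ (1+\beta\kappa)w-\tau\}$. Revenue at $p\in(0,1]$ is therefore
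$$\max\Big\{\frac{p(2r-p)}{\kappa},\ \ p(2-p)+\frac{p\beta\kappa(p+\tau)}{1+\beta\kappa}\Big\}.$$
The first term has its unique maximum $r^2/\kappa=(1+\sqrt\kappa)^2$ at $p=r$. The second is less than $1+\kappa+\beta\kappa\tau=(1+\sqrt\kappa)^2$. Hence $p_1=r$, and the three stated properties follow. Appendix A gives the regular approximations.

### B. The upper bound

Rescale so that $p_0=1$, and write $\rho=p_1$. Suppose, for a contradiction, that
$$1/\rho>1/\sqrt\kappa+4. \tag{9}$$
In particular, $\rho<1/4$. Let $u=w_0(1)$ and $d=(q_1-q_0)/(1-\rho)\ge0$. The chord joining the two equilibria is
$$\ell(p)=q_0+d(1-p)=q_1-d(p-\rho).$$
Since $P$ is concave, for each $p\in[\rho,1]$ there is a point $(q,p)\in\Gamma$ with $q\ge\ell(p)$. Lemma 2.1(a) then gives
$$R_i\ge py-C_i(y)\qquad\text{for }p\in[\rho,1],\ \ 0\le y\le\ell(p)-w_i(p). \tag{10}$$

*Step 1: The incumbent's gain from LTE-U.* Let $\hat x=x_0+\Delta(1)=q_0-w_1(1)$, so that $\hat x<x_1$. By (10), $\rho x_1-C_1(x_1)\ge\hat x-C_1(\hat x)$. Hence
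$$x_0<\hat x\le\rho x_1. \tag{11}$$
Lemma 2.1(b) now gives $C_1'\le\rho^2$ on $[0,\hat x]$. Using $C_1\le C_0$ and Lemma 2.1(c),
$$R_1-R_0\ge(1-\rho^2)\Delta(1)\ge(1-\rho^2)\alpha\beta u. \tag{12}$$

*Step 2: The marginal cost without LTE-U is small.* Let $t=x_1/(B+\beta)$ and $E=x_1g(t)$. Then
$$C_1(x_1)=\alpha E+(1-\alpha)C_0(x_1)\ge E .$$
Since $R_1>0$, we have $g(t)<\rho$, so $t<w_0(\rho)<u$. For $0\le y\le x_1-\beta t=Bt$ we have $C_0(y)\le E$. So (10) implies
$$R_0\ge py-E\qquad\text{for }p\in[\rho,1],\ \ y\le\min\{x_1-\beta t,\ \ell(p)-w_0(p)\}. \tag{13}$$
For negative $y$, this holds because $R_0>0$.

By Lemma 2.1(c), $\ell(\rho)-w_0(\rho)=x_1-\Delta(\rho)\ge x_1-\beta u$. Taking $p=\rho$ and $y=x_1-\beta u$ in (13) gives $R_1-R_0\le\rho\beta u$. Together with (12), this yields $\alpha\le\rho/(1-\rho^2)<4/15$. Since $(1-\alpha)C_0'\le C_1'$, Lemma 2.1(b) gives
$$C_0'(x)\le\frac{15}{11}\,\frac{\rho x}{x_1}\qquad(0\le x<x_1). \tag{14}$$

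*Step 3: WiFi congestion in the ON phase is not much below 1.* Set
$$w=w_1(\rho),\qquad v=\frac w{1-\beta},\qquad a=g(w),\qquad b=g(v),\qquad \theta=\frac d{x_0}.$$
Then $\rho=(1-\alpha)a+\alpha b$, $a<\rho<b$ and $v>t$. We claim that
$$b\ge1-\rho^2-\rho\theta. \tag{15}$$

We may assume $b<1-\rho^2$, so that $v<u$. Let $Y=\beta v+d(b-\rho)$. Then $\ell(b)-w_0(b)=x_1-Y\le x_1-\beta t$, so (13) gives
$$R_0\ge b(x_1-Y)-E. \tag{16}$$
We also have
$$R_0\ge ax_1-C_0(x_1). \tag{17}$$
This is trivial if $a=0$. Otherwise $w_0(a)=w$, and it follows from Lemma 2.1(a) at a point $(q,a)\in\Gamma$, which has $q\ge q_1$.

Averaging (16) and (17) with weights $\alpha$ and $1-\alpha$ gives $R_1-R_0\le\alpha bY$. By (12) and $v<u$, we get $(1-\rho^2)\beta v\le bY$. Substituting $\beta v=Y-d(b-\rho)$ yields
$$(1-\rho^2-b)Y\le d(b-\rho).$$
On the other hand, (16) and $R_0\le R_1\le\rho x_1-E$ give $(b-\rho)x_1\le bY\le Y$. Combining these with (11), we obtain $1-\rho^2-b\le d/x_1\le\rho\theta$. This is (15).

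*Step 4: Without LTE-U, a price cut is unprofitable.* For $p\in(\rho,1)$, let $X=\ell(p)-w_0(p)$. Then $x_0<X<x_1$ and
$$X-x_0=d(1-p)+u-w_0(p).$$
By (10) and convexity, $pX-x_0\le C_0'(X)(X-x_0)$. Equivalently,
$$\big(p-C_0'(X)\big)(X-x_0)\le(1-p)x_0. \tag{18}$$
Let $p\uparrow1$, and use $X-x_0\ge d(1-p)$ together with (11) and (14). This gives $\theta(1-15\rho^2/11)\le1$, so $\theta<1.1$.

Now put $s=1/g'(v)$, $\xi=s/x_0$ and $\bar b=\min\{b,1\}$. The slope of $g$ on $[0,v]$ is at most $1/s$, so $u-w_0(p)\ge s(\bar b-p)$. Take $p=1-2\rho$. By (15), $\bar b-p\ge2\rho(1-\rho/2-\theta/2)$. By (14), $p-C_0'(X)\ge1-37\rho/11>0$. So (18) becomes
$$\theta+\xi\Big(1-\frac\rho2-\frac\theta2\Big)\le\frac1{1-37\rho/11}. \tag{19}$$

*Step 5: With LTE-U, a price rise is unprofitable.* Since $h_1$ is convex and $h_1'(w)\ge\kappa/s$, we have $w_1(p)\le w+(p-\rho)s/\kappa$ for $p>\rho$. For $p$ slightly above $\rho$, apply (10) with
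$$y=x_1-(d+s/\kappa)(p-\rho).$$
As $C_1(y)\le C_1(x_1)$, this gives $py\le\rho x_1$. Letting $p\downarrow\rho$ yields $x_1\le\rho(d+s/\kappa)$. With (11),
$$\rho^{-2}\le\theta+\xi/\kappa. \tag{20}$$

*Step 6: The contradiction.* Let $Z=1/(1-4\rho)$. By (9), $\kappa>\rho^2Z^2$. So (20) and $\theta<1.1$ give
$$\xi>\xi_0:=(1-1.1\rho^2)Z^2 .$$
The coefficient of $\xi$ in (19) is positive. Hence the affine function
$$F(\vartheta)=\vartheta+\xi_0\Big(1-\frac\rho2-\frac\vartheta2\Big)$$
is at most $1/(1-37\rho/11)$ at the point $\vartheta=\theta\in[0,1.1]$.

However, $F$ exceeds this value at both endpoints. At $0$, we use $\xi_0\ge Z$ and $1/2+37/11<4$ to get
$$F(0)\ge\frac{1-\rho/2}{1-4\rho}>\frac1{1-37\rho/11}.$$
At $1.1$, we use $\rho<1/4$ to get
$$F(1.1)\ge1.1+0.3Z^2>Z>\frac1{1-37\rho/11}.$$
The middle inequality holds because $0.3Z^2-Z+1.1$ has negative discriminant. So (9) is impossible, and $\Phi\le1/\sqrt\kappa+4$. ∎
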